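# A Sharp Threshold for the Number of Penalty Updates in Linear-Quadratic Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty method of Facchinei and Kanzow gives each player a separate penalty parameter, which is increased when the player is infeasible and a gradient test with a constant $c$ is met. Under a constraint qualification, a bounded run makes finitely many increases. We show that their number has no computable bound, and that boundedness is undecidable, even if the penalized games are solved exactly and each player minimizes the square of one variable under one linear constraint. We then apply the test to feasible players too. For rational linear-quadratic games with one constraint per player, exact subproblem solutions and an integer updating factor $\alpha$, this modification has a sharp threshold. On games all of whose runs are finite, the number of iterations is polynomially bounded if $\alpha c\le1$ and has no computable bound if $\alpha c>1$. Smoothing destroys the favorable case: the smoothed implementation of Facchinei and Kanzow has no computable bound for any $c$, even if its inner solver always meets the prescribed accuracy.

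**Key Words:** Generalized Nash equilibrium problem, Exact penalty function, Updating rule, Iteration complexity, Undecidability.

## 1 Introduction

We study how long an exact penalty method for the generalized Nash equilibrium problem (GNEP) can take to find suitable penalty parameters. There are $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$ and, given the rivals' strategies $\mathbf x^{-\nu}$, solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,\mathbf x^{-\nu})\quad\text{subject to}\quad g^\nu(x^\nu,\mathbf x^{-\nu})\le0 .$$

A solution of the GNEP is a vector $\mathbf x$ that solves all these problems at once. For $\rho=(\rho_1,\dots,\rho_N)>0$, we denote by PNEP($\rho$) the unconstrained Nash game with costs $\theta_\nu+\rho_\nu\|g^\nu_+\|_\gamma$.

All games in this paper have rational data. Each $\theta_\nu$ is quadratic and convex in $x^\nu$, and each $g^\nu$ is a single affine function with $\nabla_{x^\nu}g^\nu\ne0$. The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) therefore holds everywhere, and $\gamma$ matters only once the penalty is smoothed.

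Penalty methods for GNEPs begin with Pang and Fukushima [15], and exact penalties with Facchinei and Pang [7] and Fukushima [8]. Facchinei and Kanzow [5] adjust each $\rho_\nu$ separately. They prove that, under EMFCQ, a bounded run changes the parameters finitely often [5, Theorem 2.8]. All their numerical failures were unbounded runs, and they single out boundedness as a central theoretical question. Later work treats partial penalization [6], augmented Lagrangians [11] and conditions for exactness [2].

Much less is known quantitatively. Jordan, Lin and Zampetakis [10] obtain iteration bounds for two penalty-type methods on a class of monotone games, and note that such bounds are open for the earlier methods. The closest lower bounds we know concern the underlying problems: games with player-specific linear constraints are PPAD-hard [3], and validating a big-$M$ constant is intractable unless P = NP [12]. These results do not address the updating process.

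We prove three results.

1. With exact subproblem solutions, the scheme of [5] simulates any two-counter machine. Thus "finitely often" in [5, Theorem 2.8] cannot be improved to a computable bound, and no decidable condition characterizes boundedness. The games used have the identity as Jaco-Hessian and a unique solution, and every *common* penalty parameter $\rho\ge2$ is exact for them.
2. Suppose that the updating test, with constant $c$, is also applied to feasible players, and that the updating factor $\alpha$ is an integer. With exact subproblem solutions and $\alpha c\le1$, either some run diverges or all runs have polynomial length. For $\alpha c>1$, not even a computable bound of this kind exists.
3. The smoothed implementation in [5] simulates two-counter machines for every $c$, provided its inner iterations pass its own accuracy test. This includes the values $\alpha=10$, $c=0.1$ used in its experiments.

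The constructions draw on familiar ideas: counter machines [14], computation by threshold and saturated linear units [13, 17], and logic that tolerates undecided inputs [4, 9]. Turing completeness is also known for replicator dynamics in games [1]. In our setting the iterates carry no memory, so all information must be stored in the penalty parameters. The main difficulty is that an exact equilibrium reveals a parameter only when its multiplier reaches it, and this normally triggers an update.

We write $g_+=\max\{0,g\}$ and use the Euclidean norm. Statement numbers in [5] refer to the report of February 2009.

## 2 Exact Penalization and Updating Rules

By convexity, $\mathbf x$ solves PNEP($\rho$) if and only if there are multipliers $\lambda_\nu$ with

$$\nabla_{x^\nu}\theta_\nu(\mathbf x)+\lambda_\nu\nabla_{x^\nu}g^\nu=0,\qquad 0\le\lambda_\nu\le\rho_\nu, \tag{1}$$

where $\lambda_\nu=0$ if $g^\nu(\mathbf x)<0$ and $\lambda_\nu=\rho_\nu$ if $g^\nu(\mathbf x)>0$. Such a point solves the GNEP exactly when it is feasible. For $c\in(0,1)$, consider the test

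$$\|\nabla_{x^\nu}\theta_\nu(\mathbf x)\|>c\,\rho_\nu\|\nabla_{x^\nu}g^\nu\|. \tag{2}$$

At a solution of PNEP($\rho$) it reads $\lambda_\nu>c\rho_\nu$. The *original rule* of [5] selects the infeasible players that satisfy (2). The *unconditional rule* selects all players that satisfy (2).

**Algorithm 2.1**

**Data:** A selection rule, a schedule $1=r_0<r_1<\cdots$, and a vector $\rho^1$ with components in the schedule (by default all equal to 1). Set $k:=1$.

**Step 1:** Choose a solution $\mathbf x^k$ of PNEP($\rho^k$). Stop if there is none, or if $\mathbf x^k$ is feasible.

**Step 2:** Obtain $\rho^{k+1}$ by moving the parameter of each selected player from its value $r_j$ to $r_{j+1}$. Increase $k$ and return to Step 1.

With the original rule and $r_j=2^j$, this is [5, Algorithm 2.2] with an exact inner solver, started at a point that causes neither a stop nor an update. Different choices in Step 1 may give different *runs*. We begin with the positive result.

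**Theorem 2.2** *Let $r_j=\alpha^j$ with an integer $\alpha\ge2$, and suppose that the rule selects at least the players with $\lambda_\nu>\rho_\nu/\alpha$. There is a computable number $\bar k$, independent of $\rho^1$ and polynomial in the encoding length of the game, such that either some run is infinite and unbounded, or every run has at most $\bar k$ iterations.*

This covers the unconditional rule with $\alpha c\le1$. It also covers a single parameter common to all players.

For the lower bound we need only *elementary games*, by which we mean

$$\theta_\nu=\tfrac12(x^\nu)^2,\qquad g^\nu=t_\nu(\mathbf x^{-\nu})-x^\nu,\qquad x^\nu\in\mathbb R,$$

with $t_\nu$ affine. Here (2) becomes $|x^\nu|>c\rho_\nu$. The best response in PNEP($\rho$) is the projection $\pi_\nu(t_\nu)$ of $t_\nu$ onto $[0,\rho_\nu]$, so PNEP($\rho$) is solvable by Brouwer's theorem.

**Definition 2.3** A point $\mathbf x$ is a *$\delta$-solution* of PNEP($\rho$) if $|x^\nu-\pi_\nu(t_\nu(\mathbf x^{-\nu}))|\le\delta$ for all $\nu$. A *$(c,\delta)$-run* is a finite or infinite sequence of $\delta$-solutions $\mathbf x^k$ of PNEP($\rho^k$), with parameters updated along the schedule, in which every player with $g^\nu>\delta$ is updated and no player with $|x^\nu|\le c\rho_\nu$ is updated.

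At a $\delta$-solution, $g^\nu>\delta$ forces $t_\nu>\rho_\nu$ and hence $x^\nu\ge\rho_\nu-\delta$. For $\delta<1-c$, both rules therefore produce $(c,\delta)$-runs from $\delta$-solutions. With exact solutions, the original rule selects precisely the infeasible players. It then produces $(c,\delta)$-runs for *every* $c\in(0,1)$, whatever its own test constant is.

A *two-counter machine* is a finite list of instructions. An instruction either changes one counter by $\pm1$ and jumps, or branches on whether a counter is positive, or stops. On input $n$ the machine starts at instruction 1 with counters $(n,0)$. Its running time $T\le\infty$ is the number of the step at which it first executes a stop instruction. Halting on input 0 is undecidable, and there is a single machine whose set of halting inputs is undecidable [14, Chapter 14].

**Theorem 2.4** *Let $\alpha\ge2$ and $c\in(1/\alpha,1)$ be rational. There is $\delta\in(0,1-c)$ such that, from a machine with $m$ instructions, one can construct an elementary game with $O(m)$ players and the properties below. Each $t_\nu$ involves at most four rivals, with coefficients from a finite set depending only on $\alpha$ and $c$.*

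*(a) The GNEP has a unique solution $\bar{\mathbf x}$. It is the only solution of PNEP($\rho$) whenever $\rho_1=\dots=\rho_N\ge2$.*

*(b) Take any schedule with $r_{j+1}\ge\alpha r_j$. Start two designated players at $r_n$ and all others at 1, and let $T$ be the running time on input $n$. In every $(c,\delta)$-run, each $\mathbf x^k$ with $k\le T$ is infeasible, causes an update, and satisfies $\|\mathbf x^k\|\ge r_{k-1}-\delta$. If $T<\infty$, the run is bounded and has finitely many updates.*

*(c) If the run in (b) uses exact solutions, each penalized game it meets has only one solution, and $\mathbf x^{T+1}=\bar{\mathbf x}$ when $T<\infty$.*

Together the two theorems locate the threshold.

**Corollary 2.5** *(a) Consider Algorithm 2.1 with the original rule, $r_j=2^j$ and any $c\in(0,1)$, on elementary games whose run is unique. Boundedness of the run is undecidable, and the length of the bounded runs has no bound computable from the data. Boundedness remains undecidable for one fixed game, with $\rho^1$ as input.*

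*(b) Consider the unconditional rule with rational $c\in(0,1)$ and $r_j=\alpha^j$, where $\alpha\ge2$ is an integer. If $\alpha c\le1$, the property "all runs are finite" is decidable and implies a polynomial bound on their length. If $\alpha c>1$, it is undecidable and implies no computable bound.*

**Proof.** On the games of Theorem 2.4 the run has exactly $T+1$ iterations, and it is unbounded if $T=\infty$. A decision procedure or a computable bound would therefore decide halting. This proves the negative statements. For (a), use the theorem with the constants $2$ and $3/4$.

If $\alpha c\le1$, Theorem 2.2 shows that an infinite run exists exactly when some run has more than $\bar k$ iterations. This can be checked by enumerating the sign patterns of the constraints and the selected sets, and solving finitely many systems of linear inequalities. □

**Remark 2.6** Some accuracy requirement is unavoidable in a lower bound. The assumption on the inner method in [5] concerns only limit points, so that method could return $\bar{\mathbf x}$ at its first step. Note also that, by (2), a known radius for the iterates gives a logarithmic bound on each player's updates. Theorem 2.4 shows that no such radius is computable from the data.

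### 2.1 The Polynomial Bound

The idea is that, once all infeasible players have large parameters, a solution can be scaled up indefinitely. The rule then raises every other parameter before it can obstruct this scaling.

**Proof of Theorem 2.2.** Let $I_+$ and $I_-$ be disjoint sets of players and let $\nu_0\in I_+$. Consider the linear system in $\mathbf v=(\mathbf x,\lambda,s)$ formed by (1) and

$$\begin{aligned}
&g^\nu(\mathbf x)\ge0,\ \lambda_\nu=\rho_\nu\quad(\nu\in I_+), &&g^\nu(\mathbf x)\le0,\ \lambda_\nu=0\quad(\nu\in I_-),\\
&g^\nu(\mathbf x)=0\quad(\nu\notin I_+\cup I_-), &&0\le s\le1,\quad s\le g^{\nu_0}(\mathbf x).
\end{aligned} \tag{3}$$

A solution with $s>0$ gives an infeasible solution of PNEP($\rho$). Write the system as inequalities with integer coefficients, leaving the rows $\lambda_\nu\ge0$ and $s\ge0$ unscaled.

If the system is consistent for some $\rho$, then $s$ is maximized on a minimal face. By Cramer's rule, this face contains a point $\mathbf v(\rho)=(V\rho+\mathbf v_0)/\Delta$, where $V$, $\mathbf v_0$ and $\Delta>0$ are integral and have encoding length polynomial in that of the game [16]. At this point, $\Delta$ times the slack of row $i$ has the form $W_i\rho+w_i$ with $W_i,w_i$ integral. Choose a polynomially bounded integer $L$ such that $\|W_i\|_1+|w_i|<2^L$ for all such systems, points and rows. Put $\bar k=N^2(L+1)+1$.

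Suppose that a run has more than $\bar k$ iterations. Infeasible players are always selected. Hence at most $N^2(L+1)$ iterations have an infeasible player whose parameter is below $\alpha^{N(L+1)}$. At some iteration $k$, therefore, the set $I_+$ of infeasible players is nonempty and all their parameters are at least $\alpha^{N(L+1)}$. Let $I_-$ consist of the strictly feasible players, and take the point $\mathbf v(\rho^k)$ of the corresponding system. Its component $s$ is positive.

*Separation of scales.* At most $N-1$ players lie outside $I_+$. So there is an integer $q\ge0$ such that each parameter is either *small*, meaning below $\alpha^q$, or *large*, meaning at least $M:=\alpha^{q+L+1}$, and all parameters in $I_+$ are large. Write $\rho^k=\rho'+\rho''$, where $\rho'$ retains the large components and $\rho''$ the small ones.

For each row, $W_i\rho'$ is an integer multiple of $M$, while $|W_i\rho''+w_i|<M/\alpha$. Their sum is nonnegative, so $W_i\rho'\ge0$. Thus, along $\mathbf v(t\rho'+\rho'')$ with $t\ge1$, no slack decreases. This point solves (1) and (3) for the parameters $t\rho'+\rho''$, with $s>0$. Its multipliers satisfy

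$$\Delta\lambda_\nu(t)=tf_\nu+p_\nu,\qquad f_\nu\in M\mathbb Z,\qquad |p_\nu|<M/\alpha .$$

*An infinite run.* At iteration $k+i$, for $i=0,1,\dots$, choose the point with $t=\alpha^i$. This is legitimate if $\lambda_\nu(\alpha^i)\le\rho^{k+i}_\nu$ for all $\nu$, with equality on $I_+$. That condition holds for $i=0$. Assume it for $i$.

Players in $I_+$ are selected and have $\lambda_\nu(t)=t\rho^k_\nu$, so equality persists. Small players have $\lambda_\nu(t)\le\rho_\nu^k$ for all $t\ge1$. For any other player, selected or not, the hypothesis on the rule gives $\lambda_\nu(\alpha^i)\le\rho_\nu^{k+i+1}/\alpha$. Consequently

$$D:=\Delta\rho_\nu^{k+i+1}-\alpha^{i+1}f_\nu\ \ge\ \alpha p_\nu\ >\ -M .$$

Since $D$ is a multiple of $M$, we obtain $D\ge\max\{0,\alpha p_\nu\}\ge p_\nu$. This says that $\lambda_\nu(\alpha^{i+1})\le\rho_\nu^{k+i+1}$, and the induction is complete.

The run never stops because $s>0$. It is unbounded by (1), because $\lambda_{\nu_0}\to\infty$. □

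### 2.2 The Simulating Games

Choose a rational $\beta$ with $\max\{\sqrt\alpha,1/c\}<\beta<\alpha$. This is the only place where $\alpha c>1$ is needed. Put

$$\mu=\beta-\frac\alpha\beta,\qquad \sigma=\min\Big\{\frac1{50},\ \frac{c-1/\beta}{17},\ \frac{\alpha/\beta-1}{3}\Big\},\qquad \delta=\min\Big\{\frac{\sigma}{100\alpha},\ \frac{1-c}2\Big\}.$$

We use the same letter for a player and for its variable. The *level* $j(y)$ of a player $y$ is defined by $\rho_y=r_{j(y)}$.

All statements below concern a $\delta$-solution, so $-\delta\le y\le\rho_y+\delta$ throughout. Call $y$ *high* if $g^y>\delta$ and *low* if $g^y<-\delta$. A high player has $|y-\rho_y|\le\delta$ and is updated. A low player has $t_y<0$, hence $|y|\le\delta\le c\rho_y$, and is not updated.

One player $H$, defined later, can switch the construction off through the affine expression

$$u=\sigma(14-8H).$$

We always have $u\le15\sigma$. If $\rho_H=1$, we also have $u\ge5\sigma$.

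A *gate* $y$ with input $h$ is a pair of players $y,y'$ with

$$t_y=y'+h,\qquad t_{y'}=y+h,$$

where $h$ is affine in the remaining variables. The gate is high or low if both its players are, and in either case it is *decided*. It is *balanced* if $\rho_y=\rho_{y'}$. A balanced gate that is decided remains balanced after the updates. A *NOR gate* has as its input $u$ minus the values of at most two other gates, its arguments.

**Lemma 2.7** *A gate is low if $h<-3\delta$, and a balanced gate is high if $h>3\delta$. In particular, a NOR gate is low if one argument is high or if $u\le-\sigma$. A balanced NOR gate is high if $u\ge3\sigma$ and all its arguments are low.*

**Proof.** We have $g^y+g^{y'}=2h$. If $h<-3\delta$, one player, say $y$, is low. Then $g^{y'}=y-y'+h\le2\delta+h<-\delta$. If $h>3\delta$, one player, say $y$, is high, and balance gives $g^{y'}\ge h-2\delta>\delta$. In the three cases listed for NOR gates we have, respectively, $h\le15\sigma-1+2\delta$, $h\le-\sigma+2\delta$ and $h\ge3\sigma-2\delta$. □

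Thus, when $u\ge3\sigma$, balanced NOR gates evaluate any acyclic Boolean circuit, whatever their levels are.

Next we need a memory element that can be read and rewritten in the same iteration. A *cell* attached to a NOR gate $w$ consists of two players $a,b$ with

$$t_a=\beta b-\mu w+u,\qquad t_b=\frac{a+\mu w+u}{\beta}+w,$$

and a gate $z$ with input $d-\sigma$, where $d=a-\beta b+\mu w$. Observe that

$$g^a=u-d,\qquad g^b=\frac{u+d}{\beta}+w. \tag{4}$$

The cell is *consistent* if $w$ and $z$ are balanced, $j(w)=j(b)$, and $j(a)-j(b)\in\{0,1\}$. This last difference is its *bit*.

**Lemma 2.8** *(a) If $u\ge3\sigma$ and the cell is consistent, then $z$ is high for bit 1 and low for bit 0, whatever the value of $w$.*

*(b) Suppose in addition that $w$ is decided, and that $w$ is high if the bit is 1. After the updates the cell is consistent, and its new bit is 1 exactly when $w$ was low.*

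*(c) If $u\le-\sigma$, all players of the cell are low, whatever their parameters.*

**Proof.** Note that $0<\mu<\beta$ and $1+\beta+\mu\le3\alpha$. Write $r=\rho_b\ge1$.

(a) Let the bit be 0. If $b$ is not high, (4) gives $d\le-u+2\beta\delta\le-2\sigma$. If $b$ is high, then

$$d\le(r+\delta)-\beta(r-\delta)+\mu(r+\delta)\le(1-\alpha/\beta)r+3\alpha\delta\le-2\sigma .$$

In both cases $z$ is low, and $a$ is high by (4).

Let the bit be 1, so that $\rho_a\ge\alpha r$. If $a$ is not high, then $d\ge u-\delta\ge2\sigma$. If $a$ is high, then $d\ge(\alpha-\beta)r-3\alpha\delta\ge2\sigma$. In both cases $z$ is high, and $b$ is high because $g^b\ge5\sigma/\alpha-\delta$.

(b) A player with $t_\nu\le\rho_\nu/\beta+16\sigma$ has $|x^\nu|\le(1/\beta+17\sigma)\rho_\nu\le c\rho_\nu$ and is not updated. There are three cases.

- *Bit 0 and $w$ high.* Then $t_b\ge3\sigma/\beta+r-\delta$, so $b$ is high. All of $a,b,w$ are updated, and the bit remains 0.
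- *Bit 0 and $w$ low.* Then $t_b\le r/\beta+16\sigma$. Of $a,b,w$, only $a$ is updated, and the bit becomes 1.
- *Bit 1 and $w$ high.* Then $t_a\le(\beta-\mu)r+16\sigma\le\rho_a/\beta+16\sigma$. Only $b$ and $w$ are updated, and the bit becomes 0.

(c) The gate $w$ is low, so $g^a+\beta g^b=2u+\beta w<-(1+\beta)\delta$. Hence $a$ or $b$ is low. If $a$ is low, then $g^b\le-\sigma/\alpha+4\delta$. If $b$ is low, then $g^a\le-\sigma+3\alpha\delta$. Thus both are low. It follows that $d\le3\alpha\delta$, so $z$ is low. □

We now assemble the game. By duplicating instructions, we may assume that no instruction jumps to itself. We may also assume that there are exactly two stop instructions, which formally jump to each other and leave the counters unchanged.

*Control.* For each instruction $i\ne1$ take a cell, with gates $w_i$ and $z_i$. Its bit will be 1 exactly when $i$ is the current instruction. Instruction 1 is represented by all bits being 0.

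*Counters.* A NOR circuit reading the $z_i$ has output gates $A_1,B_1,A_2,B_2,S$, with the following meanings.

- $A_l$ is high exactly when the current instruction increases or tests counter $l$.
- $B_l$ is high exactly when it decreases or tests counter $l$.
- $S$ is high exactly when it is a stop instruction.

Counter $l$ will equal $j(A_l)-j(B_l)$, and the two players of $A_1$ are the designated ones. A gate $Z_l$ has input $A_l-B_l-\frac12$. A second NOR circuit reads the $z_i$ and the $Z_l$. Its outputs are the gates $w_i$, and $w_i$ is low exactly when the next instruction is $i$. Both circuits have size $O(m)$.

*Switch.* Add gates $P,Q,E,R$ and the player $H$, where $P$ is a NOR gate without arguments:

$$h_P=u,\quad h_Q=P-\tfrac32,\quad h_E=u+Q-P,\quad h_R=u-4\sigma-S-E,\quad t_H=2-3R .$$

**Proof of Theorem 2.4.** By Lemma 2.7,

$$R\text{ is low if }u<3\sigma,\text{ or if }S\text{ or }E\text{ is high.} \tag{5}$$

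We also claim that

$$\text{if }R\text{ is low and }\rho_H\ge2,\text{ then all players except }H\text{ are low.} \tag{6}$$

Indeed, in this situation $|H-2|\le4\delta$, so $u\le-\sigma$. All NOR gates and all cells are then low, and Lemma 2.7 shows that $Q$, $E$ and the $Z_l$ are low too. At an exact solution, (6) leaves only the point $\bar{\mathbf x}$ with $H=2$ and all other components zero. This point is feasible.

(a) Let all parameters equal some $\rho\ge2$. If $u\ge3\sigma$, then $P$, $Q$ and $E$ are high, in this order. So $R$ is low in every case, by (5). Hence $\bar{\mathbf x}$ is the only solution of the penalized game, and it solves the GNEP. Conversely, any solution of the GNEP satisfies $x^\nu=\max\{0,t_\nu\}$. It therefore solves the penalized game for a large common parameter, and so equals $\bar{\mathbf x}$.

(b) We show by induction that the following hold at the start of each iteration $k\le T$:

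- $\rho_H=1$, $j(P)=k-1$ and $j(Q)=\max\{0,k-2\}$;
- all gates are balanced and all cells are consistent;
- the bits and the differences $j(A_l)-j(B_l)$ describe the machine before its $k$-th step.

They hold for $k=1$. Assume them for $k$. Then $u\ge5\sigma$, so $P$ is high, with

$$g^P\ge4\sigma,\qquad P\ge r_{k-1}-\delta . \tag{7}$$

The gate $Q$ is low if $k=1$ and high otherwise. In either case $P-Q\ge1-2\delta$, so $E$ is low.

By Lemma 2.8(a), the gates $z_i$ display the bits, independently of the values of the $w_i$. The first circuit therefore computes $A_l$, $B_l$ and $S$ correctly. Distinct members of $\{0,r_0,r_1,\dots\}$ differ by at least 1, so each $Z_l$ is decided. If counter $l$ is being tested, $A_l$ and $B_l$ are both high, and $Z_l$ is high exactly when the counter is positive. Hence the second circuit computes the $w_i$ correctly.

No instruction jumps to itself, so Lemma 2.8(b) applies and the updates store the next instruction. They also change $j(A_l)-j(B_l)$ by the required amount.

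If $k<T$, then $S$ and $E$ are low. Thus $R$ is high and $H$ is low, and the induction continues. If $k=T$, then $R$ is low and $H$ is high, so $\rho_H$ becomes $r_1\ge2$. Together with (7), this proves the assertions for $k\le T$.

After iteration $T$, all gates are balanced and the cells store a stop instruction. At any $\delta$-solution, either $u<3\sigma$ or $S$ is high. By (5) and (6), only $H$ can be updated, so the same argument applies at all later iterations. Since $|H|\le3$, the updates of $H$ cease once $c\rho_H\ge3$. The iterates are bounded by (6).

(c) For $k\le T$ we have determined which players are high and which are low, apart from at most one player per cell. At an exact solution, high and low players have the values $\rho_\nu$ and 0. The best response of each remaining player depends only on these values, which gives uniqueness. For $k=T+1$, use (6). □

## 3 The Smoothed Implementation

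The implementation [5, Algorithm 3.3] replaces the penalized costs by

$$\theta_\nu+\rho_\nu\big((g^\nu_+)^\gamma+\varepsilon\big)^{1/\gamma}+\frac\varepsilon2\|x^\nu\|^2,\qquad\gamma>2,$$

and approximately solves the system $F_\varepsilon=0$ formed by their partial gradients. It uses the original rule with factor 10. It divides $\varepsilon$ by 10 whenever the new iterate satisfies

$$\|F_\varepsilon\|\le1000\,\varepsilon, \tag{8}$$

and it can stop only if the constraint violation is at most a tolerance $\mathrm{term}_1$.

In an elementary game, a feasible player has $x^\nu=0$ at a zero of $F_\varepsilon$, so the original and unconditional rules agree there. The experiments in [5] use $c=0.1$, which gives $\alpha c=1$. One might therefore expect Theorem 2.2 to carry over to them. It does not.

To *rescale* an elementary game by $K\ge1$ means to use the variables $\xi=\mathbf x/K$, the costs $K\theta_\nu(K\xi)$ and the constraints $Kg^\nu(K\xi)\le0$. This change of units affects neither the penalized equilibria nor the test (2). We continue to describe points by $\mathbf x$.

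**Theorem 3.1** *Fix $\gamma>2$, $c\in(0,1)$ and $\varepsilon_0>0$. There is a constant $K_0$ such that, from a machine with $m$ instructions and running time $T$ on input 0, one can construct an elementary game with $O(m)$ players that satisfies Theorem 2.4(a) and has the following property.*

*Rescale the game by $K\ge K_0(1+\mathrm{term}_1)$. Run [5, Algorithm 3.3] from the origin, with $\rho_\nu=1$, $c_\nu=c$ and $\varepsilon=\varepsilon_0$, and assume that every new iterate satisfies (8). Then the first $T$ new iterates all cause updates, without termination. If $T=\infty$, the iterates are unbounded. If $T<\infty$, they are bounded and the number of updates is finite.*

As in Corollary 2.5, boundedness is thus undecidable, and the bounded runs admit no computable bound on their number of updates. Condition (8) can always be met, since $F_\varepsilon$ has a zero by (9) below and Brouwer's theorem.

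The mechanism is a selection effect. In the exact penalized game, a gate with input 0 has a whole interval of equilibria. Smoothing can be made to select the one equal to a small prescribed fraction of the gate's parameter. The parameter can then be read without being updated.

Choose $\sigma\le\min\{1/50,c/20\}$ such that $1/(7\sigma)$ is a power of ten, and put $\delta=\min\{\sigma/1000,(1-c)/2\}$. We keep the definitions of $u$ and of gates, and Lemma 2.7 remains valid.

**Lemma 3.2** *Let $K$ be sufficiently large, depending only on $\gamma$, $\varepsilon_0$ and $\delta$. Suppose that $1\le\rho_\nu\le\varepsilon_0/\varepsilon$ for all $\nu$, and that $\mathbf x$ satisfies (8) in the rescaled game.*

*(a) The point $\mathbf x$ is a $\delta$-solution of PNEP($\rho$).*

*(b) Let $o$ be a player with $t_o=u$ and $\rho_o=1$. Let $y$ be a balanced gate with input $u-o+v$, where $v$ is a low gate. If $u\ge3\sigma$, then $y/\rho_y$ and $y'/\rho_y$ are within $3\delta$ of $u$.*

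**Proof.** Put $\eta=\varepsilon/K^2$, $\zeta=1000\eta$ and $\tau=\varepsilon^{1/\gamma}/K$. Let $\psi(s)=(1+s^{-\gamma})^{1/\gamma-1}$ for $s>0$, and $\psi(s)=0$ otherwise. The function $\psi$ is nondecreasing and uniformly continuous, takes values in $[0,1)$, and satisfies $\psi(s)\ge1-s^{-\gamma}$ for $s>0$. Dividing (8) by $K^2$ gives

$$\big|(1+\eta/K)\,x^\nu-\rho_\nu\,\psi(g^\nu/\tau)\big|\le\zeta . \tag{9}$$

The quantities $\zeta$, $\rho_\nu\eta$ and $\zeta/\tau$ tend to zero as $K\to\infty$, uniformly over the admissible $\varepsilon$ and $\rho$.

(a) By (9), $-\zeta\le x^\nu\le\rho_\nu+\zeta$. Recall that $t_\nu=x^\nu+g^\nu$. If $g^\nu\le0$, then $|x^\nu|\le\zeta$ and $0\le\pi_\nu(t_\nu)\le\zeta$. If $0<g^\nu\le\delta/2$, then $|x^\nu-\pi_\nu(t_\nu)|\le\zeta+\delta/2$. If $g^\nu>\delta/2$, then $\tau^\gamma\le\eta$ yields

$$|x^\nu-\pi_\nu(t_\nu)|\le|x^\nu-\rho_\nu|\le\rho_\nu\eta\big(1+(2/\delta)^\gamma\big)+\zeta .$$

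In each case the error is at most $\delta$ for large $K$.

(b) Since $v$ is low, (9) gives $|v|\le\zeta$. Suppose, by symmetry, that $y\ge y'$. Then $g^y\le g^{y'}$, so (9) and the monotonicity of $\psi$ give $y-y'\le2\zeta$. Thus $g^y$ and $g^{y'}$ are within $3\zeta$ of $g^o=u-o$. For large $K$, uniform continuity and (9) place $y/\rho_y$ and $y'/\rho_y$ within $2\delta$ of $o$. Finally, $|o-u|\le\delta$ by (a). □

We use this lemma to build a new cell attached to a NOR gate $w$. It contains a player $o$ with $t_o=u$ and two *registers*, labelled $a$ and $b$. A register controlled by a gate $e$ consists of:

- gates $f,\ s^1,\ q,\ v$ with inputs $e-\frac15,\ e-\frac25,\ e-\frac35,\ e-\frac45$;
- a NOR gate $s^0$ with the single argument $q$;
- a gate $y$ with input $u-o+v$.

Its two *readings* are $Y^1=f$ and $Y^0=y/(7\sigma)$. For $i,j\in\{0,1\}$, let $C_{ij}$ be a gate with input $Y_a^i-3Y_b^j-\frac1{10}$. The output of the cell is

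$$z=\bigvee_{i,j}\big(s_a^i\wedge s_b^j\wedge C_{ij}\big), \tag{10}$$

built from NOR gates by De Morgan's laws. Register $a$ is controlled by a NOR gate with argument $w$, and register $b$ is controlled by $z$.

The cell is *consistent* if $\rho_o=1$, all its gates and $w$ are balanced, $j(f)=j(y)$ in each register, and $j(f_a)-j(f_b)\in\{0,1\}$. This difference is its *bit*.

**Lemma 3.3** *For $r_j=10^j$, the new cell satisfies Lemma 2.8(a) and (b) at the points of Lemma 3.2. It satisfies Lemma 2.8(c) at every $\delta$-solution.*

**Proof.** (a) Consider a register with parameter $\rho=\rho_f=\rho_y$ and an arbitrary value of $e$. Three facts follow from Lemmas 2.7 and 3.2.

- One of $s^0,s^1$ is high, namely $s^1$ if $e\ge\frac12$ and $s^0$ otherwise.
- If $s^1$ is not low, then $e\ge\frac25-3\delta$. So $f$ is high, and $Y^1$ equals $\rho$ up to a relative error of $10^{-3}$.
- If $s^0$ is not low, then $q$ is not high and $e\le\frac35+3\delta$. So $v$ is low, and $Y^0$ equals $\omega\rho$ up to the same relative error, where $\omega=u/(7\sigma)\in[\frac37,\frac{15}7]$.

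Suppose that neither $s_a^i$ nor $s_b^j$ is low. Both readings then exceed $0.4$. Since $\omega$ is the same for both registers, $Y_a^i/Y_b^j$ equals $\rho_{f_a}/\rho_{f_b}$ times a factor in $[0.4,2.4]$. This quotient is at most $2.4$ for bit 0 and at least 4 for bit 1. So $C_{ij}$ is low for bit 0 and high for bit 1.

By Lemma 2.7, a conjunction is low as soon as one argument is low, and a disjunction is high as soon as one argument is high, even if the other arguments are undecided. For bit 0, every conjunction in (10) has a low argument. For bit 1, some conjunction has three high arguments. Hence $z$ displays the bit.

(b) Both control gates are now decided, and so are $f,s^1,q,v,s^0$ in both registers. If $e$ is high, then $f$, $v$ and $y$ are high, so $f$ and $y$ are updated. If $e$ is low, then $f$ is low and $|y|,|y'|\le16\sigma\rho\le c\rho$, so neither gate is updated. Similarly $|o|\le16\sigma$, so $o$ is not updated. The bit therefore changes as asserted.

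To preserve balance, we check that every $C_{ij}$ is decided. Because $1/(7\sigma)$ is a power of ten, each reading is either within $\delta$ of zero or, up to a relative error of $10^{-3}$, of the form $10^p$ or $10^p\omega$ with an integer $p\ge0$. The quotient of two readings of the second kind is at most $2.4$ or at least 4. In all cases the input of $C_{ij}$ has absolute value at least $0.09$. Thus the $C_{ij}$, and with them all gates in (10), are decided.

(c) If $u\le-\sigma$, all NOR gates are low, including both control gates. The player $o$ is low too. Hence $f,s^1,q,v$ are low, and so is $y$, whose input is at most $-\sigma+2\delta$. All readings have absolute value at most $1/7000$, so the $C_{ij}$ are low. □

**Proof of Theorem 3.1.** Use the game of Section 2.2 with the new cells and the new values of $\sigma$ and $\delta$. The origin causes no update. The $k$-th new iterate is therefore computed with $\varepsilon=10^{1-k}\varepsilon_0$ and $\rho_\nu\le10^{k-1}$. For large $K_0$, Lemma 3.2 applies at every iteration, and the iterates form a $(c,\delta)$-run with $r_j=10^j$.

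The proofs of Theorem 2.4(a) and (b) use the cells only through Lemma 2.8, so they remain valid by Lemma 3.3. At the origin we have $g^P=14\sigma$, and at the first $T$ new iterates (7) holds. At all these points the rescaled violation is at least $4\sigma K$. This exceeds $\mathrm{term}_1$ if $K_0\ge1/\sigma$, so the algorithm cannot stop there. □

## 4 Conclusions

The finiteness theorem of [5] has no computable quantitative form, even for elementary games that one common penalty parameter would solve at once. For rational linear-quadratic games with one constraint per player, exact subproblem solutions and an integer factor $\alpha$, testing the feasible players restores a polynomial bound precisely when $\alpha c\le1$. That bound applies to games without a divergent run and does not itself exclude divergence. It does not survive smoothing.

Two questions remain open. Our games have player-specific constraints, and we do not know whether separate updates can behave as badly on jointly convex problems. Our lower bounds also require all players to follow the same schedule, so they do not cover the variant in [5] whose factors change with the player and the iteration.
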